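# Local Explanations of an EBM When the Deviations Do Not Add

Claude

*Autonomous unpublished manuscript*

*A classification by correlation, and an approximation scheme for independent errors*

**Summary.** The EBaMl paper [1] explains a prediction of an Explainable Boosting Machine (EBM) by a minimum change and a minimum sufficient reason. It guards against errors by moving each score by $z$ deviations, and it proves that a sort answers each query for one margin. Under this rule the deviations add, which is the worst case over all correlations. This paper asks what remains of the sort when the correlations are known to be at most $r$. It treats an EBM with one margin and no interaction terms. For each fixed rational $r\in[0,1)$, the minimum sufficient reason is $\Sigma_2^p$-complete. The minimum change takes polynomial time for $r=0$ and $r=1$, and it is NP-complete for each fixed rational $r$ between them. The main result concerns independent errors, $r=0$. An algorithm finds a set that is sufficient at $z$ deviations and is no larger than any set that is sufficient at $(1+\varepsilon)z$ deviations, whenever a set of the second kind exists. Its running time is $2^{O(\varepsilon^{-1/2}\log^{5/2}(1/\varepsilon))}$ times a fixed polynomial. Under the Exponential Time Hypothesis (ETH), no algorithm has the exponent $o(\varepsilon^{-1/2})$.

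## 1 Claims and scope

Each claim concerns a binary classifier, or a regressor with one threshold, without interaction terms. The input lists all bins, its numbers are rational, and it has $L$ bits. Write $k_r(z)$ for the smallest size of a set that is sufficient at $z$ deviations under the correlation bound $r$ (Section 2).

**Claim 1 (approximation scheme).** Let $r=0$ and $0<\varepsilon\le 1/2$. If $k_0((1+\varepsilon)z)$ is finite, a deterministic algorithm returns a $z$-sufficient set with at most that many features. It takes time $2^{O(\varepsilon^{-1/2}\log^{5/2}(1/\varepsilon))}L^{O(1)}$ (Theorem 2).

**Claim 2 (the exact problem).** For each fixed rational $r\in[0,1)$, the question "is $k_r(z)\le k$" is $\Sigma_2^p$-complete, with at most two bins per feature (Theorem 3). Without a slack in $z$, no finite approximation ratio is possible in polynomial time unless P = NP (Corollary 1).

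**Claim 3 (the exponent).** Under ETH, the guarantee of Claim 1 is impossible in time $2^{o(\varepsilon^{-1/2})}L^{O(1)}$ (Theorem 4).

**Claim 4 (minimum change).** Polynomially many sorts find a minimum change for $r=0$. For each fixed rational $r\in(0,1)$, it is NP-complete to decide whether any change flips the prediction (Theorem 5).

| Query | $r=0$ | $0<r<1$ | $r=1$ |
|---|---|---|---|
| minimum change | polynomial | NP-complete | one sort [1] |
| minimum sufficient reason | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete | one sort [1] |

**Earlier work.** With exact scores, both queries take polynomial time for linear models [2] and for additive models with enumerable domains [3]. Zhong et al. [4] describe the good additive models of a data set by an ellipsoid. Turbal, Voitsitska and Semenova [5] compute counterfactuals that hold on an ellipsoid of models. The case $r=0$ asks for a smallest *sufficient reason* that holds on an axis-parallel ellipsoid, and this question appears to be new. For it, the sort of [1] gives the factor $\sqrt n$ in place of $1+\varepsilon$, where $n$ is the number of features (Lemma 1).

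The closest algorithm is the approximation scheme of Chen, Wu and Zhang for knapsack interdiction [6]. Section 4 shares with it the separation of large and small items and the rounding of a linear program. That scheme solves a different problem, and its running time has a power of $1/\varepsilon$ in the exponent of $n$.

## 2 Model

The data are those of [1, Section 2]. Here the scores and the intercept already carry the sign of the prediction, so the letter $\varepsilon$ is free for the accuracy.

**Glossary.**

| Term | Meaning |
|---|---|
| input | A choice $x$ of one plausible bin $x_i$ for each feature. |
| instance | The input $c$ whose prediction is explained. |
| completion of $F$ | An input that agrees with $c$ on the set $F$. |
| change | A set $S$ with an input that agrees with $c$ outside $S$. |
| correlation bound | An upper bound $r\in[0,1]$ on the correlation between the errors of two features. |

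**Notation 1. (data).** The features are $I=\{1,\dots,n\}$. Feature $i$ has a finite set $P_i$ of plausible bins, with signed scores $t_i(v)$ and deviations $\sigma_i(v)\ge0$. The signed intercept is $b$, and $z>0$.

**Notation 2. (mean and variance).** For an input $x$ and $S\subseteq I$,

$$T(x)=b+\sum_{i\in I}t_i(x_i),\qquad V_r(x,S)=(1-r)\sum_{i\in S}\sigma_i(x_i)^2+r\Big(\sum_{i\in S}\sigma_i(x_i)\Big)^2 .$$

Write $V_r(x)=V_r(x,I)$. The instance has $T(c)\ge0$.

**Notation 3. (sufficient, flip).** A set $F$ is *$z$-sufficient* iff $T(x)>z\sqrt{V_r(x)}$ for each completion $x$ of $F$. The smallest size of such a set is $k_r(z)$, with $k_r(z)=\infty$ if there is none. A change $(S,x)$ *flips* iff $T(x)+z\sqrt{V_r(x,S)}<0$.

For $r=1$ the square root is the sum of the deviations, and these are the definitions of [1]. In general, $V_r(x)$ is the largest variance of the margin that the bound $r$ allows. So for centred, jointly Gaussian errors, a $z$-sufficient set keeps the prediction at each completion with probability above $\Phi(z)$.

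For $r=0$, the Cauchy–Schwarz inequality gives a second reading. The set is $z$-sufficient iff it is a sufficient reason in every model with the scores $t_i(v)+\sigma_i(v)\xi_{i,v}$, where $\sum\xi_{i,v}^2\le z^2$.

**Lemma 1. (what the sort guarantees).** *Let $\rho=r+(1-r)/n$. Then $k_r(z)\le k_1(z)\le k_r(z/\sqrt\rho)$.*

The sum of the squared deviations lies between $V_1(x)/n$ and $V_1(x)$. Hence $\rho V_1(x)\le V_r(x)\le V_1(x)$, which gives both inequalities.

The loss of the sort can be large. Take $z=1$ and $b=2\sqrt n$, and let all deviations be 1. Give each feature the score 1 at the instance and the score 0 in a second bin. Then $k_0(1)=0$, but $k_1(1)>n-2\sqrt n$.

## 3 Sums under a parabola

For $r=0$, each bin adds a mean and a variance, and the total variance must stay below the square of the total mean. Sections 3 and 4 study this condition for sets of points in the plane.

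**Definition 1. (profile, safe).** A *profile* is a finite set of rational points $(p,q)$ with $p,q\ge0$ that contains $0=(0,0)$. The sum $A+A'$ of two profiles is the set of all sums of one point from each. The sum of $n$ copies of $A$ is $nA$, and $A^\gamma=\{(p,\gamma q):(p,q)\in A\}$. A profile is *safe* iff each point has $q<(1+p)^2$. It is *$\alpha$-safe* iff each point has $q\le\alpha(1+p)^2$.

Each summand is a subset of the sum, because the other summands contain 0.

**Definition 2. (order, active).** Let $g_A(u)=\max_{(p,q)\in A}\big(q-(u+p)^2\big)$. Write $A\preceq A'$ iff $g_A(u)\le g_{A'}(u)$ for all $u\ge1$. A point is *active* iff $q>p^2+2p$. The profile $\operatorname{act}(A)$ holds 0 and the active points of $A$.

**Lemma 2. (the order).** *(a) If $A\preceq A'$, then $A+Z\preceq A'+Z$ for each profile $Z$. (b) If $A\preceq A'$ and $A'$ is safe, then $A$ is safe. (c) If each $(p,q)\in A$ has a point $(p',q')\in A'$ with $p'\le p$ and $q'\ge q$, then $A\preceq A'$. (d) $A\preceq\operatorname{act}(A)$.*

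(a) follows from $g_{A+Z}(u)=\max_{(p,q)\in Z}\big(q+g_A(u+p)\big)$. (b) holds because "safe" means $g_A(1)<0$. (c) is immediate. For (d), a point that is not active has $q-(u+p)^2\le-u^2$, which is the value of the point 0.

**Notation 4. (constants).** Let $U\ge400$ be a perfect square, and let $\theta=1/U$.

- $u_j=(1+\sqrt\theta)^{j-1}$, and $m$ is the largest index with $u_m\le U+3$.
- $\delta=\theta/(m+1)$, $R=3U^2$, $\zeta=\theta\delta/R$ and $N=2R/\zeta$.
- $D$ is the least integer with $2^D>N(R/\zeta)^2$, and $\beta=\theta/(2^D+R/\delta)$.
- $1/\eta$ is the least perfect square that is at least $2(D+1)U$, and $\gamma_l=(1+\eta)^{l+1}$.

Then $m=O(\sqrt U\log U)$ and $1/\eta=O(U\log U)$. The numbers $2^D$ and $1/\beta$ are $U^{O(1)}$, and $\gamma_D\le e^{\theta/2}\le1+\theta$.

**Notation 5. (light points and rounding).** A point is *light* iff $q\le\delta$, and *heavy* otherwise. The light points of $A$ form the profile $\Lambda(A)$. The profile $\hat A$ comes from $A$ by rounding each $p$ down and each $q$ up to a multiple of $\beta$, so $A\preceq\hat A$. The *box* is $(\beta\mathbb Z)^2\cap[0,R]^2$.

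**Lemma 3. (splitting).** *Let $(p,q)$ be a sum of points whose first coordinates lie in $[0,U]$, and let $p>U+2$. Then the summands split into two groups with totals $(p',q')$ and $(p'',q'')$, where $p',p''>1$. If $q'\le\alpha(1+p')^2$ and $q''\le\alpha(1+p'')^2$ with $\alpha>0$, then $q\le\alpha(p^2+2p)$.*

Let the first group be the shortest prefix with $p'>1$. Then $p'\le U+1$, so $p''>1$. Finally, $(1+p')^2+(1+p'')^2=p^2+2p+2-2p'p''<p^2+2p$.

The next lemma is the source of the square root in the running time. It adapts the classical approximation of a convex curve within $\eta$ by $O(\eta^{-1/2})$ pieces [7].

**Lemma 4. (thinning).** *Let $1\le\gamma\le2$, and let $Y\subseteq(\beta\mathbb Z)^2$ be a profile. Assume that each point of $Y$ with $\gamma q>p^2+2p$ lies in the box. Then a polynomial-time algorithm finds a profile $S=\operatorname{thin}_\gamma(Y)\subseteq Y$ in the box, with $O(\eta^{-1/2}\log(R/\beta))$ points, such that $Y^\gamma\preceq S^{(1+\eta)\gamma}$.*

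**ASSUME:** $Y$ and $\gamma$ as stated. **PROVE:** $S$ exists and can be computed.

⟨1⟩1 For $a=(p,q)\in Y$ let $\ell_a(u)=\gamma q-p^2-2up$. Then $g_{Y^\gamma}(u)+u^2=\max_a\ell_a(u)\ge0$. For each $u\ge1$ let $a(u)=(p(u),q(u))$ be the first maximizer in a fixed order of $Y$. Adding the optimality conditions at two arguments shows that $p(u)$ does not increase.

⟨1⟩2 Put 0 into $S$, and also the highest point of $Y$ with $p=0$. Both lie in the box. One of them attains the maximum at each $u$ where the maximum is 0 or $p(u)=0$.

⟨1⟩3 Each other $u$ has $\gamma q(u)>p(u)^2+2u\,p(u)$. So $a(u)$ lies in the box, $\beta\le p(u)\le R$, and $u\le R/\beta$.

⟨1⟩4 Let $s=\sqrt\eta$. Give each such $u$ the label $\big(\lfloor\log_{1+s}u\rfloor,\lfloor\log_{1+s}p(u)\rfloor\big)$. Both entries are monotone in $u$, so $O(s^{-1}\log(R/\beta))$ labels occur. For each label choose one $u'$ with this label, and put $a(u')$ into $S$.

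⟨1⟩5 Let $u$ have the label of $u'$. Since $\ell_{a(u)}(u')\le\ell_{a(u')}(u')$,

$$\ell_{a(u)}(u)-\ell_{a(u')}(u)\le2(u'-u)\big(p(u)-p(u')\big)\le2s^2u'p(u')\le\eta\gamma\,q(u').$$

The last step uses ⟨1⟩3.

⟨1⟩6 **Q.E.D.** The factor $1+\eta$ raises the line of $a(u')$ by $\eta\gamma q(u')$, so ⟨1⟩2 and ⟨1⟩5 give the order. The upper envelope of the lines $\ell_a$ gives all labels in polynomial time.

A sum of light points is almost convex, so one linear inequality describes it near a given argument.

**Lemma 5. (a tangent for the light points).** *Let $\Lambda=\sum_i\Lambda_i$ be a safe sum of profiles of light points. Let $G(\mu)=\max_{(p,q)\in\Lambda}(q-\mu p)$ and $u_0\ge1$. Then there are a multiple $\mu\in[2,2u_0+6]$ of $\theta$ and a point $(p',q')\in\Lambda$ such that $G(\mu)\le9$ and, for all $u\ge u_0$,*

$$G(\mu)+\mu^2/4-\mu u\le q'-(u+p')^2+(u-u_0+\delta)^2+3\theta .$$

**ASSUME:** $\Lambda$ and $u_0$ as stated. **PROVE:** $\mu$ and $(p',q')$ exist.

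⟨1⟩1 Let $(p_0,q_0)$ maximize $q-(u_0+p)^2$ on the convex hull of $\Lambda$, and let $\mu_0=2(u_0+p_0)$. By the first-order condition, this point also maximizes $q-\mu_0p$ on the hull.

⟨1⟩2 Some maximizer $(p',q')\in\Lambda$ of $q-\mu_0p$ has $|p'-p_0|\le\delta$.

- ⟨2⟩1 By ⟨1⟩1, $\Lambda$ has a maximizer with $p\le p_0$ and a maximizer with $p\ge p_0$.
- ⟨2⟩2 The maximizers in $\Lambda$ are the sums of maximizers in the $\Lambda_i$. A maximizer in $\Lambda_i$ has $\mu_0p\le q\le\delta$, so $p\le\delta$.
- ⟨2⟩3 **Q.E.D.** Pass from one point of ⟨2⟩1 to the other, one summand at a time. Each step moves $p$ by at most $\delta$.

⟨1⟩3 We have $2(1+p'-\delta)p'\le\mu_0p'\le q'<(1+p')^2$. Hence $p'^2-2\delta p'<1$, so $p'<2$. It follows that $G(\mu_0)\le q'<9$ and $p_0\le5/2$.

⟨1⟩4 $G(\mu_0)+\mu_0^2/4-\mu_0u=q'-(u+p')^2+(u-u_0+p'-p_0)^2$, because $G(\mu_0)=q'-\mu_0p'$.

⟨1⟩5 **Q.E.D.** Round $\mu_0$ up to a multiple $\mu$ of $\theta$. Then $\mu\le 2u_0+6$, and $G$ does not grow. For $u\ge u_0$, the term $\mu^2/4-\mu u$ grows by $(\mu-\mu_0)\big((\mu+\mu_0)/4-u\big)\le\theta(p_0+\theta)\le3\theta$. Apply ⟨1⟩2 and ⟨1⟩4.

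The last lemma shows that only $U^{O(1)}$ features need individual treatment. The heavy points of all other features may be pooled and used repeatedly.

**Lemma 6. (few special features).** *Let $A_1,\dots,A_n$ be profiles whose points have $p\le U$, and let their sum be $(1-30\theta)$-safe. Then there is a set $J$ with $|J|<2^D$ and the following property. If $E$ holds 0 and the heavy points of all $A_i$ with $i\notin J$, then*

$$Z=\sum_{i\in J}\hat A_i+n\hat E+\sum_{i\notin J}\Lambda(A_i)$$

*is $(1-20\theta)$-safe.*

**ASSUME:** the profiles of the statement. **PROVE:** $J$ exists.

⟨1⟩1 Each point of each $A_i$ has $q\le(U+1)^2$, so it lies in $[0,R]^2$. Cut this square into $(R/\zeta)^2$ cells of side $\zeta$. For each cell, mark $N$ features that have a point in it, or all such features if there are fewer. Let $J$ hold the marked features. Then $|J|<2^D$.

⟨1⟩2 Suppose that some $(p,q)\in Z$ has $q>(1-20\theta)(1+p)^2$. Choose this point and its summands so that the number of nonzero summands is least.

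⟨1⟩3 By this choice and Lemma 3, $p\le U+2$. Without one nonzero summand, the point meets the bound. Hence $q\le(U+3)^2+(U+1)^2+\beta\le R$.

⟨1⟩4 At most $R/\delta$ nonzero summands come from $\hat E$, because they are heavy. So at most $2^D+R/\delta=\theta/\beta$ summands were rounded. Undo the rounding. This raises $p$ by at most $\theta$ and lowers $q$ by at most $\theta$. The summands are now one point $a_i\in A_i$ for each $i$, and heavy points $e_1,\dots,e_s\in E$ with $s\le R/\delta$.

⟨1⟩5 There are distinct features $i_1,\dots,i_s$ such that $A_{i_j}$ has a point $e_j'$ in the cell of $e_j$, and the second coordinate of $a_{i_j}$ is at most $\zeta$.

- ⟨2⟩1 The point $e_j$ belongs to an unmarked feature. So at least $N$ features have a point in its cell.
- ⟨2⟩2 At most $R/\zeta$ of the points $a_i$ have a second coordinate above $\zeta$, by ⟨1⟩3.
- ⟨2⟩3 **Q.E.D.** Since $N\ge R/\zeta+s$, the features can be chosen one after another.

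⟨1⟩6 Replace each pair $a_{i_j},e_j$ by $e_j'$. Each replacement raises $p$ by at most $\zeta$ and lowers $q$ by at most $2\zeta$, and $s\zeta\le\theta$. The result is a point of $\sum_iA_i$ whose first coordinate is at most $p+2\theta$ and whose second is at least $q-3\theta$.

⟨1⟩7 **Q.E.D.** By ⟨1⟩6, $q\le3\theta+(1-30\theta)(1+p+2\theta)^2\le(1-23\theta)(1+p)^2$. This contradicts ⟨1⟩2.

## 4 The selection algorithm

**Definition 3. (selection problem).** Each feature $i$ has a rational gain $h_i$ and two profiles $A_{i,0}$ and $A_{i,1}$, its *options*. A set $F$ selects $A_{i,1}$ for $i\in F$ and $A_{i,0}$ for $i\notin F$. The sum of the selected options is $A(F)$, and $h(F)=\sum_{i\in F}h_i$. For given numbers $k$ and $h_0$, the set $F$ is *admissible* iff $|F|\le k$ and $h(F)\ge h_0$.

**Theorem 1. (selection).** *Let each point of each option have $p\le U$. An algorithm with running time $2^{O(\sqrt U\log^{5/2}U)}$, times a fixed polynomial in the input length, returns a set or `None`. (a) Each returned set $F$ is admissible, and $A(F)$ is safe. (b) It returns a set if some admissible $F^*$ has a $(1-30\theta)$-safe sum $A(F^*)$.*

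The algorithm merges and thins profiles along a balanced tree. This is the merge-and-reduce method for coresets [8]. Lemma 6 makes the depth of the tree independent of $n$.

**The guesses.** The algorithm tries each profile $K$ in the box whose size meets the bound of Lemma 4. It also tries each list $\mu_1,\dots,\mu_m$ of multiples of $\theta$ in $[2,2U+12]$.

An option is *covered* iff the profile of 0 and its heavy points is $\preceq K^{\gamma_0}$. A covered option $A$ satisfies $A\preceq\Lambda(A)+K^{\gamma_0}$, because the right side contains both of its summands. Let $G_{i,o,j}\in[0,\delta]$ be the maximum of $q-\mu_jp$ on $\Lambda(A_{i,o})$.

**The linear program.** For a set $O$ of features, an integer $\kappa$ and a vector $y$, the program $\mathrm{LP}(O,\kappa,y)$ maximizes $\sum_{i\in O}h_if_i$ subject to

$$0\le f_i\le1,\qquad\sum_{i\in O}f_i=\kappa,\qquad\sum_{i\in O}\big(f_iG_{i,1,j}+(1-f_i)G_{i,0,j}\big)\le y_j\quad(1\le j\le m).$$

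It also demands $f_i=0$ if $A_{i,1}$ is not covered, and $f_i=1$ if $A_{i,0}$ is not covered.

**The table.** A *record* describes an interval of features, which may be empty. It calls each of them *special* or *ordinary* and gives it a number $f_i$, with $f_i\in\{0,1\}$ for a special feature. Its *value* is $\sum h_if_i$. Its *key* consists of a level, the interval, the count $\sum f_i$, a profile $S$ and a vector $y$. The table keeps one record of largest value for each key.

- *Level 0.* Take any interval. Either no feature is special and $S=\{0\}$, or only the last feature $i$ is special, with either value of $f_i$, and $S=\operatorname{thin}_1(\hat A_{i,f_i})$. Take any $\kappa\in\{0,\dots,n\}$ and any $y\in[0,10]^m$ whose entries are multiples of $2^{-D}\theta$. If the program for the ordinary features is feasible, an optimal solution completes a record.
- *Level $l+1\le D$.* Join two records of level $l$ with adjacent intervals, profiles $S',S''$ and vectors $y',y''$. Put $S=\operatorname{thin}_{\gamma_l}(S'+S'')$ and $y=y'+y''$.

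A record is dropped if some $y_j$ exceeds 10, or if the assumption of Lemma 4 fails.

**The test.** A record of level $D$ for all of $I$ is *accepted* iff its count is at most $k$, its value is at least $h_0$, and each point $(p,q)$ of $\operatorname{act}\big((S+nK)^{\gamma_D}\big)$ has an index $j$ with

$$q+y_j+\theta<\mu_j(1+p)-\mu_j^2/4.\tag{1}$$

**The output.** Take an accepted record. Let $O$ hold all its ordinary features, and let $\kappa=\sum_{i\in O}f_i$. Replace these numbers $f_i$ by an optimal vertex of $\mathrm{LP}(O,\kappa,y)$. The fractional entries of the vertex have an integer sum $w$. Set the $w$ of them with the largest gains to 1, and the others to 0. Return $F=\{i:f_i=1\}$. If no guess has an accepted record, return `None`.

**Lemma 7. (a returned set is safe).** *Statement (a) of Theorem 1 holds.*

**ASSUME:** an accepted record and the returned set $F$. **PROVE:** $F$ is admissible, and $A(F)$ is safe.

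⟨1⟩1 $F$ is admissible. The numbers of the record are feasible for the last program, so the vertex does not lower the value. The rounding does not lower it either. Both steps keep the count.

⟨1⟩2 In a record of level $l$, the sum of the special options is $\preceq S^{\gamma_l}$. At level 0 this follows from $A\preceq\hat A$ and Lemma 4. The induction step is Lemma 2(a) with $(S'+S'')^{\gamma_l}\preceq S^{\gamma_{l+1}}$.

⟨1⟩3 Each option that $F$ selects in $O$ is covered. Let $\Lambda$ be the sum of the light parts of these options. By ⟨1⟩2 and Lemma 2,

$$A(F)\preceq\operatorname{act}\big((S+nK)^{\gamma_D}\big)+\Lambda .$$

⟨1⟩4 The vertex has at most $m+1$ fractional entries, because the program has $m+1$ constraints besides the bounds on single variables. The rounding therefore raises the left side of constraint $j$ by at most $(m+1)\delta=\theta$. So each $(p',q')\in\Lambda$ has $q'\le y_j+\theta+\mu_jp'$ for all $j$.

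⟨1⟩5 Let $(p,q)$ be a point of the test, with its index $j$, and let $(p',q')\in\Lambda$. By (1) and ⟨1⟩4,

$$q+q'<\mu_j(1+p+p')-\mu_j^2/4\le(1+p+p')^2 .$$

⟨1⟩6 **Q.E.D.** by ⟨1⟩1, ⟨1⟩3, ⟨1⟩5 and Lemma 2(b).

**Lemma 8. (a set is found).** *Statement (b) of Theorem 1 holds.*

**ASSUME:** an admissible $F^*$ whose options $A_1,\dots,A_n$ have a $(1-30\theta)$-safe sum. **PROVE:** some guess has an accepted record.

⟨1⟩1 Take $J$, $E$ and $Z$ from Lemma 6. Let $1\le\gamma\le1+\theta$. A point of $Z$ with $\gamma q>p^2+2p$ has $p\le U+2$, by Lemma 3 and $\gamma(1-20\theta)\le1$. Such a point also has $q\le(U+3)^2\le R$.

⟨1⟩2 Guess $K=\operatorname{thin}_1(\hat E)$. Then $E\preceq\hat E\preceq K^{\gamma_0}$, so $A_i$ is covered for each $i\notin J$.

⟨1⟩3 The profile $\Lambda=\sum_{i\notin J}\Lambda(A_i)$ is safe. Guess the slope $\mu_j$ that Lemma 5 gives for $\Lambda$ and $u_0=u_j$. The value $G(\mu_j)\le9$ is the sum of the numbers $G_{i,o,j}$ of the options $A_i$ with $i\notin J$.

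⟨1⟩4 The table has a record of level $D$ for $I$ with the count $|F^*|$, a value of at least $h(F^*)$, a profile $S\subseteq\sum_{i\in J}\hat A_i$, and $y_j\le G(\mu_j)+\theta$ for all $j$.

- ⟨2⟩1 Cut $I$ after each feature of $J$, and add empty intervals until there are $2^D$ intervals. Make the features of $J$ special, with the options of $F^*$.
- ⟨2⟩2 In each interval, take $\kappa$ from $F^*$. Let $y_j$ be the left side of constraint $j$ at $F^*$, rounded up to a multiple of $2^{-D}\theta$. Then $F^*$ is feasible for the program.
- ⟨2⟩3 Join these keys along the complete binary tree. Each $y_j$ stays at most $G(\mu_j)+\theta\le10$. Thinning only removes points, so each profile that is thinned is a subset of $\sum_{i\in J}\hat A_i\subseteq Z$. By ⟨1⟩1, no record is dropped.
- ⟨2⟩4 **Q.E.D.** The key of a joined record depends only on the keys of its parts, and the values add.

⟨1⟩5 This record meets (1).

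- ⟨2⟩1 A point of the test has the form $(p,\gamma_Dq)$ with $(p,q)\in S+nK\subseteq Z$. By ⟨1⟩1, $u=1+p\le U+3$. Choose $j$ with $u_j\le u\le(1+\sqrt\theta)u_j$.
- ⟨2⟩2 Let $(p',q')\in\Lambda$ be the point of Lemma 5 for $u_j$, and let $w=u+p'\ge1$. Then $(u-u_j+\delta)^2\le(\sqrt\theta\,u+\theta)^2\le2\theta w^2$.
- ⟨2⟩3 The point $(p+p',q+q')$ lies in $Z$. Hence $\gamma_Dq+q'\le(1+\theta)(1-20\theta)w^2\le(1-19\theta)w^2$.
- ⟨2⟩4 **Q.E.D.** By ⟨1⟩4, Lemma 5, ⟨2⟩2 and ⟨2⟩3,

$$\gamma_Dq+y_j+\theta+\mu_j^2/4-\mu_ju\le\gamma_Dq+q'-w^2+2\theta w^2+5\theta\le-12\theta w^2<0 .$$

⟨1⟩6 **Q.E.D.** by ⟨1⟩4 and ⟨1⟩5.

**The running time.** The box has $U^{O(1)}$ points, and a thinned profile has $O(\sqrt U\log^{3/2}U)$ of them. So $K$ and $S$ each take $2^{O(\sqrt U\log^{5/2}U)}$ values. The vectors $\mu$ and $y$ each take $U^{O(m)}=2^{O(\sqrt U\log^2U)}$ values. The rest of a key takes $O(n^3D)$ values.

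Each single operation takes time polynomial in $U$ and the input length. In particular, the order $\preceq$ compares two upper envelopes of lines, and $S+nK$ lies in a grid with $(nU)^{O(1)}$ points. With Lemmas 7 and 8, this proves Theorem 1.

## 5 Application to independent errors

**Theorem 2. (approximation scheme).** *Let $r=0$, and let $0<\varepsilon\le1/2$ be rational. A deterministic algorithm with running time $2^{O(\varepsilon^{-1/2}\log^{5/2}(1/\varepsilon))}L^{O(1)}$ returns a $z$-sufficient set or `None`. If $k_0((1+\varepsilon)z)$ is finite, it returns a set with at most that many features.*

Multiply all deviations by $z$, so that $z=1$. Let $U$ be the least perfect square with $U\ge\max(400,20/\varepsilon)$. Let $t_i^-=\min_{v\in P_i}t_i(v)$, $h_i=t_i(c_i)-t_i^-$ and $W=b+\sum_it_i^-$. The smallest mean of a completion of $F$ is then $W+h(F)$.

For a scale $\tau>0$, define the profiles

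$$B_{i,0}=\{0\}\cup\Big\{\Big(\frac{t_i(v)-t_i^-}{\tau},\frac{\sigma_i(v)^2}{\tau^2}\Big):v\in P_i\Big\},\qquad B_{i,1}=\Big\{0,\Big(0,\frac{\sigma_i(c_i)^2}{\tau^2}\Big)\Big\}.$$

Call a point *far* iff $p>U$. If each far point of $B_{i,o}$ has $q\le p^2$, let $A_{i,o}$ be $B_{i,o}$ without its far points. Otherwise let $A_{i,o}=\{0,(0,1)\}$, and call this option *barred*. A barred option is not safe.

A positive value of $W+h(F)$ lies between $2^{-O(L)}$ and $2^{O(L)}$. Let $\tau$ run through $O(LU)$ consecutive powers of $1+\theta$ that span this range. For each $\tau$ and each $k\le n$, run Theorem 1 with $h_0=\tau-W$. Return the smallest set found. The time is as stated.

**ASSUME:** this algorithm. **PROVE:** both guarantees.

⟨1⟩1 Each returned set $F$ is 1-sufficient.

- ⟨2⟩1 $A(F)$ is safe, so $F$ selects no barred option. Also $W+h(F)\ge\tau$.
- ⟨2⟩2 A completion $x$ picks a point $(p_i,q_i)$ from each selected $B_{i,o}$, with $T(x)/\tau\ge1+\sum p_i$ and $V_0(x)/\tau^2=\sum q_i$.
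- ⟨2⟩3 The picked points that are not far add up to a point $(p,q)\in A(F)$, so $\sqrt q<1+p$. Each far point has $\sqrt{q_i}\le p_i$.
- ⟨2⟩4 **Q.E.D.** The square root is subadditive, so $\sqrt{V_0(x)}<T(x)$.

⟨1⟩2 Let $F^*$ be $(1+\varepsilon)$-sufficient. Then some run with $k=|F^*|$ returns a set.

- ⟨2⟩1 $W+h(F^*)>0$. Take the scale with $\tau\le W+h(F^*)\le(1+\theta)\tau$. Then $F^*$ is admissible.
- ⟨2⟩2 Let $(p,q)$ be a sum of one point from each $B_{i,o}$ that $F^*$ selects. Replace each summand 0 by a bin of least score, or by $c_i$ if $i\in F^*$. This gives a completion with $T(x)/\tau\le1+\theta+p$ and $V_0(x)/\tau^2\ge q$.
- ⟨2⟩3 Since $\varepsilon\ge20\theta$, we get $(1+20\theta)^2q\le(1+\theta)^2(1+p)^2$. With $\theta\le1/400$, this gives $q\le(1-30\theta)(1+p)^2$.
- ⟨2⟩4 A far point has $1+p\le(1+\theta)p$. By ⟨2⟩3, each far point of a selected profile has $q\le p^2$. So $F^*$ selects no barred option.
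- ⟨2⟩5 **Q.E.D.** $A(F^*)$ is $(1-30\theta)$-safe by ⟨2⟩3 and ⟨2⟩4. Apply Theorem 1(b).

⟨1⟩3 **Q.E.D.** by ⟨1⟩1 and ⟨1⟩2.

## 6 The sufficient reason is $\Sigma_2^p$-complete

The *blocking problem* has natural numbers $a_1,\dots,a_{n-1}$ with $n\ge2$, a target $B\ge1$ and a number $k$. It asks whether some set of at most $k$ indices meets every set $X$ with $\sum_{i\in X}a_i=B$. Grüne and Wulf prove that it is $\Sigma_2^p$-complete [9, Theorem 6].

The reductions of this section let a strictly concave function detect one value of a sum. This device is known from the hardness of concave utility maximization [10]. The first proof shows that enough concavity remains for every $r<1$.

**Theorem 3. (every bound below one).** *Fix rational numbers $r\in[0,1)$ and $z>0$. The question "is $k_r(z)\le k$" is $\Sigma_2^p$-complete, even with at most two bins per feature.*

For membership, guess $F$, and check $T(x)>0$ and $T(x)^2>z^2V_r(x)$ for all completions.

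For hardness, give each bin an *offset*. Feature $i<n$ has the offset $-a_i$ at the instance and the offset $a_i$ in its other bin. Feature $n$ has one bin, with the offset $\sum_ia_i-2B$. Let $Q$ be the sum of the squared offsets of an input, and let $C$ be the sum of their absolute values. Both are positive integers that do not depend on the input.

Let $H=6QC$ and $\nu=(1-r)/n$. Bisection finds, in polynomial time, a rational $\alpha>0$ with

$$\lambda:=(\alpha^2-r-\nu)(nH)^2/\nu\in[nQ-2,\;nQ-1].$$

A bin with the offset $e$ gets the deviation $H+e$ and the score $z\alpha(H+e)$. The intercept is 0.

**ASSUME:** this model. **PROVE:** $F$ is $z$-sufficient iff it meets every $X$ with $\sum_{i\in X}a_i=B$.

⟨1⟩1 Let $x$ differ from $c$ exactly on $X$. Its offsets add up to $s=2\big(\sum_{i\in X}a_i-B\big)$, with $|s|\le C$. Its deviations add up to $Y=nH+s>0$, and $T(x)=z\alpha Y>0$.

⟨1⟩2 Its squared deviations add up to $nH^2+2Hs+Q=(Y^2-s^2)/n+Q$. Hence $V_r(x)=(r+\nu)Y^2+\nu(nQ-s^2)$, and

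$$\frac{T(x)^2-z^2V_r(x)}{z^2\nu}=s^2-nQ+\lambda\Big(\frac{Y}{nH}\Big)^2 .$$

⟨1⟩3 We have $|(Y/(nH))^2-1|\le3C/(nH)=1/(2nQ)$ and $0\le\lambda\le nQ$. So the right side of ⟨1⟩2 lies between $s^2-5/2$ and $s^2-1/2$.

⟨1⟩4 The number $s$ is even. Hence $T(x)>z\sqrt{V_r(x)}$ iff $s\ne0$.

⟨1⟩5 **Q.E.D.** The input $x$ is a completion of $F$ iff $X\cap F=\varnothing$.

**Corollary 1. (consequences for solvers).** *Fix $r$ and $z$ as in Theorem 3. Unless P = NP, no polynomial-time algorithm finds a $z$-sufficient set whose size is within a finite factor of $k_r(z)$. Unless $\mathrm{NP}=\Sigma_2^p$, the question has no polynomial-time translation into the feasibility of a mixed-integer linear program.*

In the model above, the set $I$ is $z$-sufficient, and $k_r(z)=0$ iff no subset has the sum $B$. So a finite factor decides Subset Sum. The second sentence holds because mixed-integer feasibility is in NP.

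**Theorem 4. (the exponent).** *Under ETH, no algorithm with the guarantee of Theorem 2 runs in time $2^{o(\varepsilon^{-1/2})}L^{O(1)}$. Unless P = NP, none runs in time polynomial in $L$ and $1/\varepsilon$.*

Under ETH, Vertex Cover on graphs with $M$ edges and no isolated vertex has no algorithm with time $2^{o(M)}$. This is a standard consequence of the sparsification lemma [11].

Number the edges from 1 to $M$, and orient them. Each vertex is a feature, and each bin has a *size*. The bin of the instance has size 0. The edge $e$ gives its tail a bin of size $4M+e$ and its head a bin of size $4M-e$.

Let $z=1$, $b=B=8M$ and $\varepsilon=1/(40B^2)$. A bin of size $a$ has the score $a$ and a rational deviation $\sigma$ with $4Ba\le\sigma^2\le(1+\varepsilon)4Ba$.

**ASSUME:** this model. **PROVE:** an algorithm with the guarantee returns a smallest vertex cover.

⟨1⟩1 An input has the total size $B$ iff its bins of positive size are the two bins of one edge. Indeed, one such bin has size at most $5M$, and three have size at least $9M$. Two have size $8M\pm e\pm e'$, which is $B$ only for $e=e'$ with opposite signs.

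⟨1⟩2 An input of total size $s$ has $T=B+s$, so $T^2=4Bs+(s-B)^2$. It also has $4Bs\le V_0\le(1+\varepsilon)4Bs$.

⟨1⟩3 If $s=B$, then $T^2\le V_0$. So each 1-sufficient set is a vertex cover, by ⟨1⟩1.

⟨1⟩4 If $s\ne B$, then $T^2>(1+\varepsilon)^2V_0$. This is clear for $s=0$. For the other integers $s$, we have $(s-B)^2/s\ge1/(B+1)$, and so

$$T^2\ge4Bs\Big(1+\frac1{8B^2}\Big)>4Bs(1+\varepsilon)^3 .$$

So each vertex cover is $(1+\varepsilon)$-sufficient, by ⟨1⟩1.

⟨1⟩5 **Q.E.D.** by ⟨1⟩3 and ⟨1⟩4. Both sentences of the theorem follow, because $\varepsilon^{-1/2}=\Theta(M)$ and $L=M^{O(1)}$.

## 7 The minimum change

The minimum change is easy at both ends of the range of $r$ and hard between them. Part (a) below applies the parametric method of Ishii, Shiode, Nishida and Namasuya [12].

**Theorem 5. (minimum change).** *(a) For $r=0$, a polynomial-time algorithm finds a flipping change with the fewest features, or reports that none exists. (b) For fixed rational $r\in(0,1)$ and $z>0$, it is NP-complete to decide whether some change flips. The same holds for changes of at most $k$ features.*

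**PROVE:** (a).

⟨1⟩1 $z\sqrt V=\inf_{\lambda>0}\big(\lambda V+z^2/(4\lambda)\big)$. So a change flips iff $T(x)+\lambda V_0(x,S)+z^2/(4\lambda)<0$ for some $\lambda>0$. The set of such $\lambda$ is open.

⟨1⟩2 Give bin $v$ of feature $i$ the line $t_i(c_i)-t_i(v)-\lambda\sigma_i(v)^2$. For fixed $\lambda$, take the highest line of each feature, and sort the features by it. The first $k$ features, with these bins, minimize $T(x)+\lambda V_0(x,S)$ among the changes with $|S|=k$.

⟨1⟩3 The crossings of the lines cut $(0,\infty)$ into polynomially many open intervals. The order of the lines is constant on each interval, so one sort serves the whole interval.

⟨1⟩4 **Q.E.D.** If a change of $k$ features flips, ⟨1⟩1 gives a suitable $\lambda$ inside some interval. The change of ⟨1⟩2 for this interval and this $k$ then flips too. Test all intervals and all $k$.

For (b), a flipping change is a certificate. For hardness, take a Subset Sum instance with positive integers $a_1,\dots,a_{n-1}$ and the target $B$. Scaling the scores and the intercept lets us assume $z=1$. Let $C=\sum_ia_i$ and $\omega=r(1-r)$, and let $H$ be the least integer above $4C^3/\omega$.

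Each feature has two bins. The bin of the instance has score 0 and deviation 0. For $i<n$, the other bin has the deviation $a_i$ and the score $-d_i$, where

$$d_i=ra_i+\frac{(1-r)a_i^2+2\omega Ba_i}{2H}.$$

Let $b=1+\sum_id_i$. The other bin of feature $n$ has the deviation $H$ and the score $-b-H+\omega(B^2-\tfrac12)/(2H)$.

**ASSUME:** this model. **PROVE:** some change flips iff some subset has the sum $B$.

⟨1⟩1 A change that leaves feature $n$ in its bin has $T(x)\ge1$, so it does not flip. Consider a change that moves feature $n$ and a set $X$ of other features. Let $s=\sum_{i\in X}a_i$.

⟨1⟩2 Its variance is $V=Y^2+\Delta$, where $Y=H+rs$ and $\Delta=\omega s^2+(1-r)\sum_{i\in X}a_i^2\le C^2$.

⟨1⟩3 The root $\sqrt V$ lies between $Y+\Delta/(2Y)-\Delta^2/(8Y^3)$ and $Y+\Delta/(2Y)$. Also $C\le H\le Y\le H+C$. Hence $\sqrt V=Y+\Delta/(2H)-e$ with $0\le e\le C^3/H^2<\omega/(4H)$.

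⟨1⟩4 Adding the scores gives $T(x)+\sqrt V=\omega\big((s-B)^2-\tfrac12\big)/(2H)-e$.

⟨1⟩5 **Q.E.D.** This number is negative iff $s=B$. The choice $k=n$ gives the last sentence of (b).

## 8 Limits

The results leave out the following points.

- **Approximation for $0<r<1$.** Theorem 2 needs $r=0$. For a positive $r$, the paper proves only Lemma 1, by which the sort loses at most the factor $1/\sqrt r$ in $z$. Negative bounds $r$ are not treated.
- **The comparison of sizes.** Theorem 2 compares its answer with $k_0((1+\varepsilon)z)$. This number can be much larger than $k_0(z)$, or infinite. Corollary 1 shows that some slack is needed unless P = NP.
- **The logarithmic gap.** The exponents of Theorems 2 and 4 differ by the factor $\log^{5/2}(1/\varepsilon)$.
- **The meaning of the confidence.** The probability $\Phi(z)$ holds for each completion separately. It is not a probability for all completions at once. The bound $r$ is an assumption of the user, and the deviations do not determine it.
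- **Several margins.** Intervals and multiclass classifiers are outside Theorem 2. A multiclass classifier contains Set Cover even without deviations [1, Theorem 9].
- **The numbers in the reductions.** Theorems 3 and 5(b) use exponentially large numbers. Theorem 4 uses small numbers, but more than two bins per feature.
- **Practice and verification.** The constants of Notation 4 are large, and the algorithm has not been implemented. No proof of this paper has been checked by a computer.
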